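# Size-independent robustness in distributed linear programming with bounded variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a distributed linear programming algorithm can withstand disturbances that act on all agents at all times, with a margin that does not shrink as the network grows. For the saddle-point dynamics of Richert and Cortés the answer is negative: with $N$ variables and constraints, disturbances of size $3/\sqrt N$ can cause a violation of constant size. We construct a discrete-time dynamics for which the answer is positive. It applies to every feasible linear program with bounded variables and normalized data, and is tuned with a tolerance $\varepsilon$ and a bound on $\log N$. From any initial state, and under persistent disturbances of size $\varepsilon/200$, it keeps every constraint violation below $4\varepsilon$ and the excess cost below $13\varepsilon N$ after $O(\varepsilon^{-1}\log(N/\varepsilon)\log(1/\varepsilon))$ rounds. No condition number enters. Versions of this guarantee hold over intermittent links, far from malicious agents and, in expectation on bounded-degree networks, when a constant fraction of the messages is corrupted at random. Finally, when costs and right-hand sides drift by $\nu\in[1/N,1/\log N]$ per round, the best worst-case violation achievable by any distributed algorithm is of order $\sqrt{\nu\log N}$, and our dynamics attains it.

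## I. Introduction

Many network problems are linear programs in which each agent controls one variable and shares constraints with its neighbors. Two reasons for solving them in a distributed way are scalability and robustness. These goals interact. In a large network, errors occur somewhere at every instant, and their total energy grows with the network even when each of them is small. An algorithm may concentrate this energy on a single constraint. We study whether robustness can be guaranteed for each constraint, uniformly over programs and network sizes.

*Literature review.* Richert and Cortés [1] introduced a saddle-point dynamics for general linear programs in which each agent computes only its own component of the solution. They proved integral input-to-state stability for compact solution sets, and showed that no exact solver is input-to-state stable (ISS) with respect to the solution set under data errors. They left open the convergence rate and the case of graphs that are connected only jointly over time, where their dynamics failed in simulations [1, Remark VI.3]. Later works give other convergent flows for linear programs [2] and ISS estimates under strong convexity [3], [4]. These estimates use Euclidean norms and problem-dependent constants. Estimates in the maximum norm that are uniform in the network size are the subject of scalable ISS [5].

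For nonnegative data, algorithms with a polylogarithmic number of rounds are known for packing and covering programs [6], including a self-stabilizing one [7], and for mixed packing and covering programs [8]. The role of the volume growth of the graph is studied in [9]. General transformations make a protocol self-stabilizing [10] or resistant to random channel noise [11], but they store its history. We know of no algorithm for programs with arbitrary signs that combines a size-independent margin against persistent disturbances with a logarithmic recovery time.

Our design borrows from two sources. The first is Sherman's area-convex regularizer [12], which weights a quadratic function of the primal variables by the current dual variables, together with its extragradient analyses [13], [14]. These works obtain the rate $\tilde O(\varepsilon^{-1}\log N)$ in the centralized, undisturbed setting, and [15] applies the idea to distributed matching. Our Lyapunov function is a closed-form, unnormalized variant of the conjugate of that regularizer. The second source is network control, from which we take exponential prices on backlogs [16] and the drift-plus-penalty argument [17]. Our lower bound uses graphs of large girth, as in [18], and flows of the kind used in [19] to witness nonamenability.

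*Statement of contributions.* We consider feasible programs with bounded variables and normalized data, and measure performance by constraint violation and additive excess cost. Our main contribution is a dynamics that tolerates persistent disturbances of size proportional to the target accuracy $\varepsilon$, with a universal constant of proportionality. The disturbances may be adversarial, or bounded, random, and small only in conditional mean magnitude. The dynamics stores two numbers per variable and one per constraint. It recovers from any state in a time logarithmic in $N$, for which the agents need an upper bound on $\log N$. We also show that the margin of the dynamics in [1] can be as small as $O(N^{-1/2})$.

Our second contribution concerns failures. We obtain guarantees for jointly connected graphs with a known bound on the delays, for randomly corrupted messages on graphs of bounded degree, and for constraints far from permanently malicious agents. Our third contribution determines, up to a constant factor, the smallest violation with which a distributed algorithm can track data drifting at a rate $\nu\in[1/N,1/\log N]$. The lower bound allows unlimited memory and message size.

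*Organization.* Sections II and III contain notation and the problem statement. Section IV introduces the dynamics, and Section V proves the main theorem. Section VI treats failures and Section VII treats drifting data. Section VIII concludes.

## II. Preliminaries

We write $[s]_a^b$ for the projection of $s\in\mathbb R$ onto $[a,b]$, and $\operatorname{sat}(s)=[s]_{-1}^1$. The vector of ones is $\mathbf 1$, and $1_E$ is the indicator of an event $E$. Logarithms are natural unless a base is shown. The letter $C$ and the symbols $O$ and $\Omega$ refer to universal constants. The function
$$\kappa(s)=1-s^2/2$$
maps $[-1,1]$ to $[1/2,1]$ and is $1$-Lipschitz there. For $|s|\le1$,
$$1+s+s^2/3\le e^s\le 1+s+s^2,\qquad |e^s-1|\le2|s|. \tag{1}$$

The girth of a graph is the length of its shortest cycle. The only external result that we use is the following.

**Theorem II.1 (Small cubic graphs of large girth [20]).** *For each integer $g\ge3$ there is a $3$-regular graph with girth at least $g$ and at most $2^{g+1}$ vertices.*

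## III. Problem statement

Consider the linear program
$$\min\ c^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\in[-1,1]^n, \tag{2}$$
where $A\in\mathbb R^{m\times n}$ has rows $a_\ell^T$. Its *size* is $N=n+m$ and its optimal value is $\mathrm{OPT}$. We assume throughout that

**(A)** the program is feasible, $\sum_i|a_{\ell i}|=1$ for every $\ell$, and $\|b\|_\infty,\|c\|_\infty\le1$.

Any feasible program with known finite bounds on its variables can be written in this way. One rescales the variables, rows and cost, splits each equality into two inequalities, and drops the redundant rows with $b_\ell>1$. We assume neither uniqueness nor strict feasibility.

The information structure is that of [1]. Agent $i$ controls $x_i$. It knows $c_i$ and the data of the constraints in which $x_i$ appears. Two agents are neighbors in the graph $\mathcal G$ if they appear in a common constraint. Each constraint is assigned to one of its agents, called its *owner*. In one synchronous *round*, each agent can send a message to each neighbor.

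Given $\varepsilon>0$, we seek a dynamics whose output eventually satisfies
$$\max_\ell\,(Ax(t)-b)_\ell=O(\varepsilon),\qquad c^Tx(t)\le \mathrm{OPT}+O(\varepsilon N)$$
whenever each component of the disturbance is at most $\delta$. The margin $\delta$ should depend only on $\varepsilon$. We also require a short recovery time, since averaging over a very long horizon can hide large oscillations.

**Remark III.1 (A tolerance is necessary).** Minimize $-x_1$ subject to $\delta x_1+(1-\delta)x_2\le2\delta-1$. The optimal value is $-1$. If the right-hand side is lowered by $\delta$, it becomes $0$. On disjoint copies of this program, an algorithm that exactly solves the program it perceives therefore has excess cost $N/3$, however small $\delta$ is.

Moreover, the margin cannot be of larger order than $\varepsilon$. The two programs $\min\{-x_1: x_1\le\pm\delta\}$ are indistinguishable under errors of size $\delta$, and every output has violation or excess cost at least $\delta$ in one of them. •

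## IV. Exponential saddle-point dynamics

The parameters of the dynamics are a tolerance $\varepsilon\in(0,1/10]$, a stepsize $\tau\in(0,1/10]$ and a cap $L\ge72$. We set
$$\eta=\varepsilon/L,\qquad \delta=\varepsilon/200.$$
The state consists of a *backlog* $z_\ell$ for each constraint, and a *momentum* $p_i$ and an *accumulator* $\xi_i$ for each agent. Given $(z,p)\in\mathbb R^m\times\mathbb R^n$, define
$$\pi_\ell=\varepsilon e^{z_\ell},\qquad h_i=1+\sum_\ell|a_{\ell i}|\pi_\ell,\qquad v_i=\operatorname{sat}(p_i/h_i),\qquad y_\ell=\pi_\ell\sum_i|a_{\ell i}|\kappa(v_i). \tag{3}$$
One can think of $\pi_\ell$ as a price and of $h_i$ as a mass that grows with the prices faced by agent $i$. Let $F=(F^z,F^p)$ be the vector field
$$F^z(z,p)=Av-b-\varepsilon\mathbf 1,\qquad F^p(z,p)=-c-A^Ty. \tag{4}$$
Note that $|F^z_\ell|\le5/2$ and $|F_i^p|\le h_i$.

Iteration $t$ starts from $(z,p,\xi)=(z(t),p(t),\xi(t))$ and takes an extragradient step,
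$$(z',p')=(z,p)+\tau F(z,p),\qquad (z^+,p^+)=(z,p)+\tau F(z',p'). \tag{5}$$
A prime or a plus on a quantity in (3) denotes its value at the corresponding point. The *exponential saddle-point dynamics* with disturbance $w=(w^z,w^p,w^\xi)$ is
$$\begin{aligned}
z_\ell(t+1)&=\big[z^+_\ell+\tau w^z_\ell\big]_0^L,\\
p_i(t+1)&=\big[p_i^++\tau h_iw_i^p\big]_{-M_i}^{M_i},\\
\xi_i(t+1)&=\big[\xi_i+\tau(v_i'-\eta\xi_i+w_i^\xi)\big]_{-1/\eta}^{1/\eta},
\end{aligned}\tag{6}$$
and its output is $x(t)=\eta\xi(t)\in[-1,1]^n$.

Nominally, $w=0$ and $M_i=2h_i(z(t+1))$. To allow for errors, we admit any threshold $M_i$ between $h_i(z(t+1))$ and $4h_i(z(t+1))$. Since $h_i\ge1$, the factor $h_i$ in (6) only enlarges the class of disturbances. A state is *admissible* if $z\in[0,L]^m$, $|p_i|\le4h_i$ and $|\xi_i|\le1/\eta$. The projections in (6) make any state admissible.

### A. A Lyapunov function of the order of the total price

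Fix a feasible point $u$ of (2) and define
$$V_i(z,p)=\max_{|s|\le1}\ \big\{p_i(s-u_i)+h_i\kappa(s)\big\}. \tag{7}$$
The design is easiest to understand in continuous time. The gradient of $\sum_iV_i$ with respect to $(z,p)$ is $(y,v-u)$, so its derivative along $F$ is
$$y^T(Au-b)-\varepsilon\mathbf 1^Ty-c^T(v-u).$$
The dissipation is thus of the order of $\varepsilon$ times the total price. Disturbances of size $\delta$ contribute a term of the order of $\delta$ times the total price, plus $O(\delta n)$. Comparing the two rates does not involve $N$. The total price then stays polynomial in $N/\varepsilon$, so every backlog stays logarithmic. The next two results carry this argument over to discrete time.

**Lemma IV.1 (Properties of $V_i$).** *Regard $V_i$ as a function of $p_i\in\mathbb R$ and $h_i>0$. Then:*

1. *the maximum in (7) is attained at $v_i$, and $p_i(s-u_i)+h_i\kappa(s)\le V_i-\frac{h_i}2(s-v_i)^2$ for $|s|\le1$;*
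2. *$h_i/2\le V_i\le2|p_i|+h_i$;*
3. *$V_i$ is $2$-Lipschitz in $p_i$, and is nondecreasing and $1$-Lipschitz in $h_i$;*
4. *projecting $p_i$ onto $[-M,M]$ with $M\ge h_i$ does not increase $V_i$.*

*Proof.* The function maximized in (7) is a quadratic with second derivative $-h_i$ and vertex $p_i/h_i$, which gives 1). The choice $s=u_i$ gives the lower bound in 2). The upper bound and 3) follow from $|s-u_i|\le2$ and $1/2\le\kappa(s)\le1$. For $|p_i|\ge h_i$ we have $V_i=|p_i|(1-u_i\operatorname{sign}p_i)+h_i/2$, which gives 4). ∎

**Proposition IV.2 (Dissipation at each constraint).** *For every $(z,p)$ there are numbers $R_{\ell i}$ such that the step (5) satisfies*
$$V_i(z^+,p^+)-V_i(z,p)\le-\tau c_i(v_i'-u_i)+\sum_\ell R_{\ell i}, \tag{8}$$
$$R_{\ell i}\le14\tau|a_{\ell i}|\pi_\ell,\qquad \sum_iR_{\ell i}\le-\tfrac38\tau\varepsilon\pi_\ell. \tag{9}$$

*Proof.* Let $\alpha=v'-v$ and $\beta=v^+-v'$. Lemma IV.1.1, applied at $(z',p')$ and at $(z,p)$, gives
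$$\begin{aligned}
p_i'(v_i^+-u_i)+h_i'\kappa(v_i^+)&\le p_i'(v_i'-u_i)+h_i'\kappa(v_i')-\tfrac12h_i'\beta_i^2,\\
p_i(v_i'-u_i)+h_i\kappa(v_i')&\le V_i(z,p)-\tfrac12h_i\alpha_i^2.
\end{aligned}$$
Combining these with $V_i(z^+,p^+)=p_i^+(v_i^+-u_i)+h_i^+\kappa(v_i^+)$, we get
$$\begin{aligned}
V_i(z^+,p^+)-V_i(z,p)\le{}&(p_i^+-p_i)(v_i'-u_i)+(h_i^+-h_i)\kappa(v_i')\\
&+(p_i^+-p_i')\beta_i+(h_i^+-h_i')\big(\kappa(v_i^+)-\kappa(v_i')\big)-\tfrac12h_i\alpha_i^2-\tfrac12h_i'\beta_i^2 .
\end{aligned}$$
Now $p^+-p=-\tau(c+A^Ty')$ and $p^+-p'=-\tau A^T(y'-y)$. Hence (8) holds with
$$\begin{aligned}
R_{\ell i}={}&-\tau a_{\ell i}y'_\ell(v_i'-u_i)+|a_{\ell i}|(\pi_\ell^+-\pi_\ell)\kappa(v_i')\\
&+|a_{\ell i}|\Big(\big(\tau|y_\ell'-y_\ell|+|\pi_\ell^+-\pi_\ell'|\big)|\beta_i|-\tfrac12\pi_\ell\alpha_i^2-\tfrac12\pi_\ell'\beta_i^2\Big).
\end{aligned}\tag{10}$$

Fix $\ell$ and omit it from the notation. Put $\zeta=z'-z$ and $\theta=z^+-z'=\tau a^T\alpha$. Both $z'$ and $z^+$ are within $5\tau/2\le1/4$ of $z$. Therefore $\pi',\pi^+\le1.3\pi$, and each of $\pi,\pi'$ is at least $3/4$ of the other. It follows that
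$$y'\le1.3\pi,\qquad|y'-y|\le1.3\pi,\qquad |\pi^+-\pi|\le3.25\tau\pi,\qquad|\pi^+-\pi'|\le2.6\tau\pi.$$
Since $|v_i'-u_i|,|\beta_i|\le2$ and $2.6+3.25+2(1.3+2.6)<14$, the first bound in (9) follows.

For the second bound, define $\bar\alpha,\bar\beta\ge0$ by $\bar\alpha^2=\sum_i|a_i|\alpha_i^2$ and $\bar\beta^2=\sum_i|a_i|\beta_i^2$. By (A) and the Cauchy–Schwarz inequality, $\sum_i|a_i||\alpha_i|\le\bar\alpha$ and $\sum_i|a_i||\beta_i|\le\bar\beta$. In particular, $|\theta|\le\tau\bar\alpha$. From (1),
$$\pi^+-\pi=\pi'(e^\theta-e^{-\zeta})\le\pi'(\theta+\zeta+\theta^2-\zeta^2/3),$$
$$|\pi^+-\pi'|\le2\tau\pi'\bar\alpha,\qquad |y'-y|\le\pi'(\bar\alpha+2|\zeta|).$$
We have $\theta+\zeta=\tau(a^Tv'-b-\varepsilon)$ and $y'=\pi'\sum_i|a_i|\kappa(v_i')\in[\pi'/2,\pi']$. When (10) is summed over $i$, the terms in $a^Tv'$ cancel, and
$$\sum_iR_i\le\tau y'(a^Tu-b-\varepsilon)+\pi'\Big(\tau^2\bar\alpha^2-\tfrac16\zeta^2+(3\tau\bar\alpha+2\tau|\zeta|)\bar\beta-\tfrac38\bar\alpha^2-\tfrac12\bar\beta^2\Big).$$
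The last bracket is nonpositive, because $3\tau\bar\alpha\bar\beta\le0.15(\bar\alpha^2+\bar\beta^2)$ and $2\tau|\zeta|\bar\beta\le0.1(\zeta^2+\bar\beta^2)$. Finally, $a^Tu\le b$ and $y'\ge3\pi/8$. ∎

### B. Distributed implementation

One iteration takes four rounds.

1. The owners send $z_\ell$. Each agent computes $h_i$, applies the pending projection to $p_i$, and computes $v_i$.
2. The agents send $v_i$, after which $z_\ell'$ and $p_i'$ can be computed.
3. The owners send $z_\ell'$, and each agent computes $v_i'$.
4. The agents send $v_i'$ and update their states.

Received values of $v$ and $v'$ are always saturated to $[-1,1]$. No quantity is aggregated over the network.

## V. Robustness against disturbances

We first show that the dynamics of [1] has no uniform margin, and then establish one for (6).

### A. The Euclidean saddle-point dynamics is fragile in large networks

For a standard form program $\min\{c^Tx:Ax=b,\ x\ge0\}$, the disturbed dynamics of [1] in the region $x>0$ is
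$$\dot x=-c-A^T(z+Ax-b)+w_x,\qquad\dot z=Ax-b+w_z. \tag{11}$$

**Proposition V.1 (Concentration of small disturbances).** *For arbitrarily large $N$, there is a standard form program of size $N$ on a graph of maximum degree three, with rows of unit $1$-norm and a unique primal-dual solution, that has the following property. A disturbance with $w_z=0$ and $\|w_x(t)\|_\infty\le3/\sqrt N$ drives (11) from equilibrium along a periodic trajectory in $0<x<2$ on which one constraint is violated by at least $1/12$ during intervals of length $\sqrt N$.*

*Proof.* Index the variables by the nodes of a complete binary tree of depth $D\ge1$. Let $c=0$, and impose $x_{\rm root}=1$ and $(x_i-x_{{\rm parent}(i)})/2=0$ for all other nodes $i$. The matrix $A$ is invertible, the solution is $(x,z)=(\mathbf 1,0)$, and $N=4\cdot2^D-2$.

Let $g_i=5-4\cdot2^{-j}$ for $i$ at depth $j$. Then $Ag$ equals $1$ at the root and $2^{1-j}$ at depth $j\ge1$. Consequently, $A^TAg$ equals $2^{-D}$ at the leaves and vanishes elsewhere. With $\omega=2^{-D/2}\le2/\sqrt N$, set
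$$x(t)=\mathbf 1+\frac{\sin\omega t}6\,g,\qquad z(t)=\frac{1-\cos\omega t}{6\omega}\,Ag .$$
This solves (11) with $w_z=0$ and $w_x=\dot x+A^T(z+Ax-b)$, and
$$\|w_x\|_\infty\le\tfrac56\omega+\omega^2\Big(\frac1{3\omega}+\frac16\Big)\le\tfrac43\omega .$$
The residual at the root is $\frac16\sin\omega t$. It is at least $1/12$ on intervals of length greater than $2/\omega\ge\sqrt N$. ∎

### B. The exponential dynamics has a universal margin

We treat deterministic and random disturbances together. Let $(\mathcal F_t)$ be a filtration such that the state at time $t$ is $\mathcal F_t$-measurable and $w(t)$ is $\mathcal F_{t+1}$-measurable. We assume that

**(W)** $\|w^z(t)\|_\infty,\|w^\xi(t)\|_\infty\le2$, and every component of $w$ satisfies $\mathbb E\big[\,|w_j(t)|\mid\mathcal F_t\big]\le\delta$.

Neither independence nor zero mean is required. Every deterministic signal with $\sup_t\|w(t)\|_\infty\le\delta$ satisfies (W), and for such signals the expectations below can be dropped.

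To state the result for parts of the network as well as for the whole, call $\phi\in\mathbb R_{>0}^n$ a *window* if $\phi_i\le(1+\delta)\phi_j$ for all neighbors $i,j$. Its constraint weights and its volume are
$$\psi_\ell=\min\{\phi_i:a_{\ell i}\ne0\},\qquad\Phi=\sum_i\phi_i+\sum_\ell\psi_\ell .$$
The window $\phi=\mathbf 1$ has volume $N$.

**Theorem V.2 (Size-independent robustness).** *Assume (A) and (W), start (6) from any admissible state, and let*
$$t\ge T:=\frac L{\tau\varepsilon}\Big(74+\log\frac1\varepsilon\Big).$$
*Then, for every window $\phi$:*

*(i) every feasible point $u$ satisfies $\mathbb E\sum_i\phi_ic_i(x_i(t)-u_i)\le13\varepsilon\Phi$;*

*(ii) if $L\ge\log(10^4\Phi/\varepsilon^3)$ and $S=\{\ell:\psi_\ell\ge1\}$ is nonempty, then*
$$\mathbb E\max_{\ell\in S}\ \max\{0,(Ax(t)-b)_\ell\}\le4\varepsilon .$$

*In particular, if $L\ge\log(10^4N/\varepsilon^3)$, the largest violation in the network is at most $4\varepsilon$ and the cost is at most $\mathrm{OPT}+13\varepsilon N$, both in expectation.*

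*Proof.* We derive a drift inequality, deduce that the backlogs rarely reach the cap, and then pass to the output. Fix a feasible $u$ and let
$$V=\sum_i\phi_iV_i,\qquad Y=\sum_\ell\psi_\ell\pi_\ell,\qquad f(x)=\sum_i\phi_ic_i(x_i-u_i).$$
On the box, $|f|\le2\Phi$. If $a_{\ell i}\ne0$, then $\psi_\ell\le\phi_i\le(1+\delta)\psi_\ell$. Therefore $Y\le\sum_i\phi_ih_i\le\sum_i\phi_i+2Y$. By Lemma IV.1.2, admissible states satisfy
$$Y/2\le V\le9\Phi+18Y. \tag{12}$$

*Step 1: drift inequality.* Writing $\phi_i=\psi_\ell+(\phi_i-\psi_\ell)$ and using both bounds in (9), we get $\sum_i\phi_iR_{\ell i}\le\tau(14\delta-\frac38\varepsilon)\psi_\ell\pi_\ell$. Hence
$$V(z^+,p^+)\le V(t)-\tau f(v')+\tau\big(14\delta-\tfrac38\varepsilon\big)Y(t).$$
The number $z_\ell^++\tau w_\ell^z$ is within $5\tau\le1/2$ of $z_\ell\ge0$. Its projection onto $[0,L]$ therefore raises the price by at most $5\tau\varepsilon$, and
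$$\pi_\ell(t+1)\le\pi_\ell^++2\tau|w_\ell^z|\pi_\ell+5\tau\varepsilon .$$
Parts 4) and 3) of Lemma IV.1 now give
$$V(t+1)\le V(z^+,p^+)+2\tau\sum_i\phi_ih_i|w_i^p|+2\sum_\ell\psi_\ell\big(2\tau|w^z_\ell|\pi_\ell+5\tau\varepsilon\big).$$
By (W), the last two terms together have conditional expectation at most $8\tau\delta Y(t)+10\tau\varepsilon\Phi$. We have $\frac38\varepsilon-22\delta\ge\varepsilon/4$, and $Y\ge V/18-\Phi/2$ by (12). Thus
$$\mathbb E[V(t+1)\mid\mathcal F_t]\le\Big(1-\frac{\tau\varepsilon}{72}\Big)V(t)-\tau f(v')+11\tau\varepsilon\Phi. \tag{13}$$

*Step 2: bound on the prices.* By (12), $V(0)\le(9+18\varepsilon e^L)\Phi\le2e^L\Phi$. The last two terms of (13) add up to at most $3.1\tau\Phi$. With $T_1=\lceil72L/(\tau\varepsilon)\rceil$, we obtain
$$\mathbb EV(s)\le2\Phi+224\Phi/\varepsilon\le225\Phi/\varepsilon\qquad(s\ge T_1). \tag{14}$$
Let $E_s$ be the event that $z_\ell(s)>L-1$ for some $\ell\in S$. On this event, $Y(s)\ge\varepsilon e^{L-1}$. Under the hypothesis of (ii), Markov's inequality, (12) and (14) give
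$$\mathbb P(E_s)\le\frac{450\,\Phi}{\varepsilon^2e^{L-1}}\le\frac\varepsilon8\qquad(s\ge T_1). \tag{15}$$

*Step 3: cost.* Put $\lambda=\tau\eta$. The definition of $T$ ensures that $(1-\lambda)^{t-T_1}\le\varepsilon/6$ for $t\ge T$. Since $(1-\lambda)x+\lambda v'$ lies in the box, the last line of (6) can be written as
$$x(s+1)=(1-\lambda)x(s)+\lambda(v'+\tilde w),\qquad|\tilde w_i|\le|w_i^\xi|. \tag{16}$$
Let $J(s)=\mathbb E[f(x(s))+\eta V(s)]$. Apply the affine function $f$ to (16) and add $\eta$ times (13). The terms $f(v')$ cancel. Since $\eta\le\varepsilon/72$ and $V\ge0$,
$$J(s+1)\le(1-\lambda)J(s)+\lambda(11\varepsilon+\delta)\Phi .$$
By (14), $J(T_1)\le(2+225/72)\Phi\le6\Phi$. Therefore $\mathbb Ef(x(t))\le J(t)\le(12\varepsilon+\delta)\Phi$, which proves (i).

*Step 4: constraints.* For $\ell\in S$, the cap can act at time $s$ only on $E_s$, and it then removes at most $5\tau$. Thus
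$$z_\ell(s+1)\ge z_\ell(s)+\tau(a_\ell^Tv'-b_\ell-\varepsilon+w_\ell^z)-5\tau1_{E_s}.$$
Define
$$q_\ell=a_\ell^Tx-b_\ell-\eta z_\ell,\qquad d_\ell=|w_\ell^z|+\sum_i|a_{\ell i}||w_i^\xi| .$$
Using (16) and $z_\ell\ge0$, we get
$$q_\ell(s+1)\le(1-\lambda)q_\ell(s)+\lambda\big(\varepsilon+d_\ell(s)+5\cdot1_{E_s}\big). \tag{17}$$
For $T_1\le s<t$, let $\lambda_s=\lambda(1-\lambda)^{t-1-s}$. These weights sum to at most one. Put $X_\ell=\sum_s\lambda_sd_\ell(s)$. Since $q_\ell(T_1)\le2$ and $\eta z_\ell(t)\le\varepsilon$, iterating (17) gives
$$(Ax(t)-b)_\ell\le\tfrac73\varepsilon+X_\ell+5\sum_s\lambda_s1_{E_s}. \tag{18}$$

It remains to bound $\max_\ell X_\ell$. Each $d_\ell(s)$ lies in $[0,4]$ and has conditional mean at most $2\delta$. With $\gamma=1/(4\lambda)$, (1) yields
$$\mathbb E\big[e^{\gamma\lambda_sd_\ell(s)}\mid\mathcal F_s\big]\le1+4\gamma\lambda_s\delta\le e^{4\gamma\lambda_s\delta},$$
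so $\mathbb Ee^{\gamma X_\ell}\le e^{4\gamma\delta}$. By Jensen's inequality and $\log|S|\le\log\Phi\le L$,
$$\mathbb E\max_{\ell\in S}X_\ell\le4\delta+4\lambda\log|S|\le4\delta+4\tau\varepsilon\le\varepsilon/2 .$$
The right-hand side of (18) is nonnegative. By (15), its maximum over $S$ has expectation at most $(\frac73+\frac12+\frac58)\varepsilon<4\varepsilon$. ∎

Theorem V.2 is consistent with the impossibility result [1, Theorem V.4], which concerns exact solvers and the distance to the primal-dual solution set.

On networks such as grids, the tuning and the recovery time are also independent of $N$.

**Corollary V.3 (Networks of polynomial growth).** *Suppose that, for all $j\ge0$, each ball of radius $j$ in $\mathcal G$ contains at most $K(1+j)^d$ agents and constraints in total, where constraints are located at their owners. There is a constant $C_d$, depending only on $d$, such that the following holds for $L\ge C_d\log(K/\varepsilon)$. If $\sup_t\|w(t)\|_\infty\le\delta$, then for $t\ge T$ all violations are at most $4\varepsilon$ and the cost is at most $\mathrm{OPT}+13\varepsilon N$.*

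*Proof.* The cost bound is Theorem V.2(i) with $\phi=\mathbf 1$. Components of $\mathcal G$ evolve separately, so assume that $\mathcal G$ is connected. For a constraint $\ell$ with owner $o$, take $\phi_i=(1+\delta)^{1-\operatorname{dist}(i,o)}$. Then $\psi_\ell\ge1$ and
$$\Phi\le\sum_{j\ge0}K(1+j)^d(1+\delta)^{1-j}\le C_d'K\varepsilon^{-d-1},$$
with $C_d'$ depending only on $d$. Apply Theorem V.2(ii) to each $\ell$. ∎

In the remaining corollaries we assume $L\ge\log(10^4N/\varepsilon^3)$.

**Corollary V.4 (Inexact data and messages).** *Suppose the agents execute the protocol of Section IV-B with errors of at most $\varepsilon/C$ in the messages and in the entries of $b$ and $c$, and with relative errors of at most $\varepsilon/C$ in the entries of $A$. The errors may vary with time and from agent to agent. Then the conclusions of Theorem V.2 hold.*

*Proof.* Let $\sigma$ bound the errors. By Lemma A.1, the computed $(z',p')$ is $O(\sigma)$-accurate. A second application, at $(z',p')$, shows that the computed update has the form (6) with $\|w\|_\infty=O(\sigma)$. The computed thresholds are $(2+O(\sigma))h_i(z(t+1))$. Hence (W) holds for $C$ large enough. ∎

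## VI. Robustness against communication and agent failures

We begin with jointly connected graphs, for which we use a one-round version of the protocol. Each agent keeps the last values of $z_\ell$ and $v_j$ that it has received. In each round it uses these copies to compute $h_i$, project $p_i$, and compute $v_i$. It broadcasts $v_i$ and the backlogs that it owns. It then updates its state as in (6), with its estimates of $F(z,p)$ and $v$ in place of $F(z',p')$ and $v'$.

**Corollary VI.1 (Jointly connected graphs and delays).** *Suppose that, from round $B\ge1$ on, every copy is at most $B$ rounds old. If $\tau=\varepsilon/(CB)$, the one-round protocol satisfies the conclusions of Theorem V.2 for $t\ge T+2B$.*

*Proof.* A backlog changes by at most $3\tau$ per round. From round $B$ on, its copies are therefore $3B\tau$-accurate in the sense of Lemma A.1. It follows that the thresholds lie in the permitted range and that each broadcast value of $v_i$ is $O(B\tau)$-accurate when it is computed.

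The increment of $p_i$ before projection is at most $2\tau h_i$ in absolute value, and the projection does not change $v_i$. By Lemma A.1, the true $v_i$ thus changes by $O(\tau)$ per round. From round $2B$ on, all copies of $v$ are then $O(B\tau)$-accurate.

Finally, $(z,p)$ is an $O(\tau)$-accurate estimate of $(z',p')$. By Lemma A.1, the update has the form (6) with $\|w\|_\infty=O(B\tau)$, which is at most $\delta$ for $C$ large enough. ∎

This covers networks in which each link delivers a message in each direction once every $B$ rounds, even if the graph is disconnected in every round. The recovery time is $O(BL\varepsilon^{-2}\log(1/\varepsilon))$. Random faults, which we consider next, require no reduction of the stepsize.

**Corollary VI.2 (Messages corrupted at a constant rate).** *Let $\mathcal G$ have maximum degree $\Delta\ge1$ and let $\tau=1/10$. Suppose each message in the protocol of Section IV-B is replaced by an arbitrary one with probability, conditional on the past, at most $\rho=\varepsilon/(C\Delta^4)$. Then the conclusions of Theorem V.2 hold.*

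*Proof.* For the analysis, let $p_i(t)$ be the stored momentum at the start of iteration $t$, projected with the correct threshold $2h_i(z(t))$. The update of agent $i$ and of the backlogs that it owns is nominal unless an agent within distance three receives a corrupted message during the iteration. At most $16\Delta^4$ messages are involved, so this event has conditional probability at most $16\Delta^4\rho$.

When it occurs, the saturation of $v'$ ensures that $|w^z_\ell|,|w_i^\xi|\le2$. Moreover, both $p_i(t+1)$ and $p_i^+$ are $O(h_i)$, so (6) holds with $w_i^p=(p_i(t+1)-p_i^+)/(\tau h_i)=O(1)$. Hence (W) holds for $C$ large enough. ∎

In a large network, faults of this kind occur in almost every round. The corollary nevertheless bounds the expected violation of the worst constraint.

**Corollary VI.3 (Containment of malicious agents).** *Suppose the agents in a set $\mathcal B$ send arbitrary messages and output arbitrary values in $[-1,1]$, while the others follow the nominal protocol of Section IV-B. Let $\mathcal B^+$ be the set of agents within distance $5T$ of $\mathcal B$. For $t\ge T$, every constraint that involves no agent of $\mathcal B^+$ is violated by at most $4\varepsilon$, and the cost is at most $\mathrm{OPT}+13\varepsilon N+2|\mathcal B^+|$.*

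*Proof.* Take the actual state at iteration $t-\lceil T\rceil$. Make it admissible by changing only the states of the agents in $\mathcal B$ and the momenta of their neighbors. From this state, run the protocol with all agents honest. Theorem V.2 applies to this second execution. Differences between the two executions travel at most four edges per iteration, so at iteration $t$ their outputs agree outside $\mathcal B^+$. ∎

## VII. Optimal tracking of drifting programs

Let $A$ be fixed. A *$\nu$-drifting program* is a sequence of programs (2), one per round and each satisfying (A), in which every entry of $b$ and $c$ changes by at most $\nu$ per round. Agents observe their current local data.

A *distributed algorithm* is any causal rule, possibly randomized, that produces outputs in $[-1,1]$ and in which information travels one edge of $\mathcal G$ per round. It may use unlimited memory, computation and message size. It may also know $\nu$ and all of $A$ in advance.

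**Theorem VII.1 (Square-root law for tracking).** *Let $N$ be sufficiently large and $1/N\le\nu\le1/\log N$.*

*(i) The parameters of (6) can be chosen from $N$ and $\nu$ so that, on every $\nu$-drifting program of size at most $N$, all violations are $O(\sqrt{\nu\log N})$ after $T$ iterations. With a second choice of $\varepsilon$, the violations and the excess over the current optimal cost divided by $N$ are both at most $O(\sqrt{\nu\log N\log(1/\nu)})$.*

*(ii) There is a matrix $A$, with $n+m\le N$ and a graph of maximum degree three, such that the following holds. For every distributed algorithm and every sufficiently late round $t$, some $\nu$-drifting program has a constraint whose expected violation in round $t$ is $\Omega(\sqrt{\nu\log N})$.*

*Proof.* For (i), take $\tau=1/10$, $L=72+3\log N$ and $\varepsilon=C_1\sqrt{\nu L}$, with $C_1$ a large constant. If $\varepsilon>1/10$ there is nothing to prove, since violations and excess cost divided by $N$ never exceed $2$. As $\varepsilon\ge N^{-1/2}$, we have $L\ge\log(10^4N/\varepsilon^3)$. The agents read their data once per iteration.

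Fix an iteration $s\ge T_1$. During the preceding $T_1$ iterations, the data differ from those at $s$ by at most $4\nu T_1=O(\varepsilon/C_1^2)$. As in Corollary V.4, this part of the trajectory solves (6) for the program frozen at $s$, with a disturbance of size at most $\delta$. By (15), the deterministic event $E_s$ does not occur.

Now define $q_\ell$ with the current value of $b$. The derivation of (17) gives
$$q_\ell(s+1)\le(1-\lambda)q_\ell(s)+\lambda\varepsilon+4\nu\qquad(s\ge T_1).$$
After $T$ iterations, the violation is therefore at most $\frac73\varepsilon+4\nu/\lambda=O(\varepsilon)$. Between iterations it changes by at most $4\nu$.

For the second claim, take $\varepsilon=C_1\sqrt{\nu L\log(1/\nu)}$. Then $\nu T=O(\varepsilon/C_1^2)$, and Corollary V.4 applies to the last $\lceil T\rceil$ iterations and the program frozen at the current round.

For (ii), we construct data that look feasible from every agent but are infeasible as a whole. Set
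$$D=\big\lfloor\tfrac18\log_2N\big\rfloor,\qquad k=2+\big\lfloor(\nu(D-2))^{-1/2}\big\rfloor,\qquad\sigma=\frac1{4k},\qquad R=k(D-2).$$
The assumptions on $\nu$ give $k\le2+\sqrt N$, $\sigma=\Omega(\sqrt{\nu\log N})$ and $2\sigma/R\le\nu$.

By Theorem II.1, there is a cubic graph $H$ with girth greater than $2D$ and at most $4^{D+1}$ vertices. Replace each edge of $H$ by a path of $k$ edges, and call the result $\Gamma$. The variables are flows on the edges of $\Gamma$, oriented arbitrarily, and $c=0$. There is one constraint per vertex $\ell$, in which $a_\ell^Tx$ is the net inflow at $\ell$ divided by $\deg\ell$. The graph $\mathcal G$ has maximum degree three, and $n+m\le12k4^D\le N$ for large $N$. Every flow satisfies
$$\sum_\ell\deg(\ell)\,a_\ell^Tx=0. \tag{19}$$

For a vertex $o$ of $H$, let $b^o_\ell=-\sigma$ if $\operatorname{dist}_\Gamma(\ell,o)\le k(D-1)$, and $b_\ell^o=2\sigma$ otherwise. We claim that $b^o$ gives a feasible program. The paths of $H$ of length at most $D$ starting at $o$ form a tree with $D$ levels of edges. Send flow away from $o$ along this tree. On the $j$th edge of each subdivided path, $1\le j\le k$, use
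$$\frac{k+j}{2k}\ \text{ on levels }1,\dots,D-1,\qquad\frac{k+2-j}{2k}\ \text{ on level }D .$$
All these flows lie in $[0,1]$. Within distance $k(D-1)$ of $o$, the value $a_\ell^Tx$ is $-1/(4k)$ at vertices of degree two, $-1/(3k)$ at vertices of degree three other than $o$, and less than $-1/2$ at $o$. Elsewhere it is $1/(4k)$, $1/(3k)$ or $0$. This proves the claim.

Fix $t\ge R$. In *scenario $o$*, the right-hand side in round $s$ is
$$b(s)=\big[(s-t+R)/R\big]_0^1\;b^o .$$
Scaling the flow shows that each of these programs is feasible, and the drift is at most $2\sigma/R\le\nu$. Define *scenario $*$* in the same way, with $-\sigma\mathbf 1$ in place of $b^o$.

Take any vertex $\ell$ of $\Gamma$, and let $o$ be a nearest vertex of $H$. All scenarios coincide up to round $t-R$. By round $t$, the agents of constraint $\ell$ can have learned of later changes only at vertices within distance $R+1$ of $\ell$. These vertices are within distance $R+1+k/2\le k(D-1)$ of $o$. The agents of constraint $\ell$ therefore cannot distinguish scenarios $*$ and $o$.

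In particular, the vector $\bar x$ of expected outputs in round $t$ of scenario $*$ is well defined. By (19), $a_\ell^T\bar x\ge0$ for some $\ell$. In the corresponding scenario $o$, the right-hand side of this constraint is $-\sigma$, so its expected violation is at least $\sigma$. ∎

**Remark VII.2 (The recovery time is nearly optimal).** In the proof of (ii), take $k$ of order $1/\varepsilon$ and let the data jump to $b^o$ instead of drifting. The same argument shows that, for small $\varepsilon\ge N^{-1/2}$, every distributed algorithm needs $\Omega(\varepsilon^{-1}\log N)$ rounds in the worst case to bring the violations down to $4\varepsilon$. In this range, and with $\tau=1/10$ and the smallest permitted $L$, the time $T$ in Theorem V.2 is optimal up to a factor $O(\log(1/\varepsilon))$. •

## VIII. Conclusions

For feasible linear programs with bounded variables and normalized data, the disturbance that a distributed algorithm can tolerate at each agent need not depend on the size of the network or on the conditioning of the program. The size appears instead in the recovery time, through a factor $\log N$, and in the violation under drift, through a factor $\sqrt{\log N}$. Both factors are unavoidable on general graphs. The same estimate yields guarantees under intermittent links, corrupted messages and malicious agents.

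We have not optimized the numerical constants. It remains open whether the extra logarithms in the recovery time and in the tracking of the cost can be removed with a constant number of states per agent. Another question is whether approximate complementary slackness can be maintained at every agent under persistent disturbances.

## Appendix

The following lemma converts local errors into the disturbances of (6). Fix a point $(z,p)$. Call an estimate *$\sigma$-accurate* if its error is at most

- $\sigma$, for $z_\ell$, $v_i$, $b_\ell$, $c_i$ and $F_\ell^z$;
- $\sigma|a_{\ell i}|$, for $a_{\ell i}$;
- $\sigma h_i$, for $h_i$, $p_i$ and $F_i^p$.

Estimates of $v_i$ are taken in $[-1,1]$.

**Lemma A.1 (Propagation of local errors).** *Let $\sigma$ be smaller than a suitable universal constant. If $h_i$, $v_i$, $F_\ell^z$ or $F_i^p$ is computed by (3)–(4) from $\sigma$-accurate estimates of $z$, $p$, $v$ and the data, then the result is $O(\sigma)$-accurate. Different agents may use different estimates.*

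*Proof.* Denote estimates by hats. We have $\hat\pi_\ell=(1+O(\sigma))\pi_\ell$. Since $h_i$ is a sum of nonnegative terms, $\hat h_i=(1+O(\sigma))h_i$. Hence
$$\hat p_i/\hat h_i=(1+O(\sigma))\,p_i/h_i+O(\sigma).$$
The function $\operatorname{sat}$ is $1$-Lipschitz, and $|\operatorname{sat}((1+\gamma)s)-\operatorname{sat}(s)|\le|\gamma|$ for all $s\in\mathbb R$ and $|\gamma|<1$. This gives the claim for $v_i$.

Because the rows of $A$ have unit $1$-norm, $\hat F^z_\ell=F_\ell^z+O(\sigma)$ and $\hat y_\ell=y_\ell+O(\sigma)\pi_\ell$. Finally,
$$|\hat F_i^p-F_i^p|\le\sigma+O(\sigma)\sum_\ell|a_{\ell i}|\pi_\ell=O(\sigma)h_i .$$
Each bound concerns a single evaluation, so no consistency between agents is needed. ∎
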